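# Sharp FI exponent for scheduled LMC under a Rényi initial bound

Claude

*Autonomous unpublished manuscript*

## 1 Setting and main results

Consider a target $\pi\propto\exp(-V)$ on $\mathbb R^d$ whose potential $V\in C^2$ obeys

$$\int e^{-V}<\infty\qquad\text{and}\qquad \|\nabla^2V(x)\|_{\rm op}\le\beta\quad\text{for all }x.\tag{1.1}$$

No convexity or isoperimetry is assumed. As in [BCE+22], we seek a sample from a law $\mu$ with small relative Fisher information $\mathsf{FI}(\mu\,\|\,\pi):=\mathbb E_\mu|\nabla\log(\mu/\pi)|^2$.

A *schedule* is a random finite sequence $h_1,\dots,h_N\in(0,1/\beta]$, of random length $N$, that is independent of the initial point and of the noise. Langevin Monte Carlo (LMC) with this schedule draws $X_0\sim\mu_0$, iterates

$$X_k=X_{k-1}-h_k\nabla V(X_{k-1})+\sqrt{2h_k}\,Z_k,\qquad Z_k\sim\mathcal N(0,I_d),\tag{1.2}$$

and returns $X_N$. We write $\hat\mu$ for the law of $X_N$, with the schedule integrated out. Continuously averaged LMC is the special case of a constant step, a uniform length and a randomly shortened last step. The initialization is measured in Rényi divergence:

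$$\mathsf R_2(\mu_0\,\|\,\pi):=\log\int(\mu_0/\pi)^2\,\mathrm d\pi\le K_0.\tag{1.3}$$

Averaged LMC reaches $\mathsf{FI}\le\varepsilon^2$ in $O(\beta^2dK_0/\varepsilon^4)$ steps [BCE+22]. The note [Ano26] shows that this is sharp for a fixed step size, using instances that also satisfy (1.3) after doubling $K_0$. We show that under (1.3) the best exponent over all schedules is $5/2$.

**Theorem 1.1 (Three step sizes).** For a universal constant $C$, the following holds for every integer $n\ge(2d)^C$. Draw $N_1,N_2,N_3$ independently and uniformly from $\{1,\dots,n\}$. Take $N_1$ steps of size $n^{-1/5}/\beta$, then $N_2$ steps of size $n^{-3/5}/\beta$, and then $N_3$ steps of size $n^{-1}/\beta$. Under (1.1) and (1.3),

$$\mathsf{FI}(\hat\mu\,\|\,\pi)\le C\,\bigl(K_0+(d\log n)^C\bigr)^3\,\frac{\beta}{n^{4/5}}.\tag{1.4}$$

**Theorem 1.2 (Lower bound for every schedule).** For universal constants $c,C>0$, the following holds whenever $K_0\ge C$ and $0<\varepsilon^2\le c\beta\min\{d,K_0\}$. There is a single pair $(V,\mu_0)$ satisfying (1.1) and (1.3) on which every schedule achieving $\mathsf{FI}(\hat\mu\,\|\,\pi)\le\varepsilon^2$ has

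$$\mathbb E N\ge c\,K_0\min\{d,K_0\}^{1/4}\,\frac{\beta^{5/4}}{\varepsilon^{5/2}}.\tag{1.5}$$

Let $N_\star$ be the infimum of $\mathbb EN$ over schedules that guarantee $\mathsf{FI}(\hat\mu\,\|\,\pi)\le\varepsilon^2$ for all pairs satisfying (1.1) and (1.3).

**Corollary 1.1.** If $K_0\ge C$ and $0<\varepsilon^2\le c\beta$, then

$$c\,K_0\,\frac{\beta^{5/4}}{\varepsilon^{5/2}}\le N_\star\le\Bigl(dK_0\log\frac\beta{\varepsilon^2}\Bigr)^C\,\frac{\beta^{5/4}}{\varepsilon^{5/2}}.\tag{1.6}$$

By comparison, the proximal sampler has accuracy dependence $\tilde O(\varepsilon^{-2})$ [CW26]. Under a KL initial bound, that rate is nearly optimal among all algorithms in high dimension [CGLL23]. Thus scheduling removes most of the gap in the exponent, and Theorem 1.2 shows that it cannot remove the rest.

Our bounds do not match in $d$ and $K_0$. The upper bound uses (1.3), which is stronger than a KL bound. The lower bound does not cover steps that exceed $1/\beta$ or depend on the iterates.

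The proof separates two effects of discretization; take $\beta=1$ and suppress $d$. The first is a reweighting of $\pi$ by a factor $1+\tilde O(h)$. It can cost order $h$ in Fisher information, as in [Ano26], but a final cool-down with smaller steps removes it. The second is a drift of order $h^2$, which accumulates throughout the run. Balancing its square against $1/(nh)$ gives $n^{-4/5}$.

Several ideas come from earlier work.

- Step-size expansions and modified invariant measures are classical for smooth ergodic diffusions [TT90, DF12]. Improved non-convex bounds with a Lipschitz Hessian appear in [MFWB22].
- With only a Lipschitz gradient, discrete Poisson correctors were used for strongly log-concave targets in [PW26, CCLZ26]. Section 3 builds a corrector that is uniform over the class (1.1).
- The irreversibility of Euler schemes was studied in [KPR14], and transport in asymmetric periodic potentials is the ratchet effect of physics [Rei02]. Our hard instance takes its periodic-plus-quadratic form from [Ano26], but breaks the reflection symmetry and does not depend on the step sizes.

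## 2 A Stein tail bound

The letters $c,C$ denote positive universal constants that may change between occurrences. Rescaling space preserves $\beta h_k$, $\mathsf{FI}/\beta$ and $\mathsf R_2$, so we take $\beta=1$ in Sections 2–5.

Call $h$ *small* if $h\le(2d)^{-C_0}$ for a sufficiently large universal $C_0$, and put

$$\Lambda:=d\log(1/h).$$

For small $h$, both $1/\log(1/h)$ and $\Lambda^Ch^{1/6}$ lie below any universal constant that we need. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|$ for $L^2$ norms. The weighted divergence $\operatorname{div}_\pi\Phi:=\pi^{-1}\operatorname{div}(\pi\Phi)$ acts on matrices row by row.

The next lemma localizes a gradient bound from [CEL+25].

**Lemma 2.1 (Stein tail bound).** For $\lambda\ge d$ and $\phi\in H^1(\pi)$,

$$\int_{\{|\nabla V|^2\ge100\lambda\}}\phi^2|\nabla V|^2\,\mathrm d\pi\le16\|\nabla\phi\|^2+e^{-10\lambda}\|\phi\|^2.\tag{2.1}$$

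In particular, $\|\phi\nabla V\|^2\le16\|\nabla\phi\|^2+101d\,\|\phi\|^2$.

*Proof.* By density, assume $\phi\in C_c^\infty$. Set $w:=\min\{1,e^{(|\nabla V|^2-100\lambda)/8}\}$. Then $-\operatorname{div}_\pi(w\nabla V)\ge w\,(\frac34|\nabla V|^2-d)$ almost everywhere. Integration by parts gives

$$\int\phi^2w\,\bigl(\tfrac34|\nabla V|^2-d\bigr)\,\mathrm d\pi\le2\int\phi w\,\nabla\phi\cdot\nabla V\,\mathrm d\pi\le4\|\nabla\phi\|^2+\tfrac14\int\phi^2w|\nabla V|^2\,\mathrm d\pi.$$

Conclude using $dw\le\frac14w|\nabla V|^2+de^{-12\lambda}$ and $4d\le e^{2\lambda}$. □

Let $P_tf(x):=\mathbb Ef(x-t\nabla V(x)+\sqrt{2t}\,Z)$ be the LMC kernel. For $f\in C_c^\infty$, differentiation gives

$$\nabla P_tf=(I-t\nabla^2V)\,P_t\nabla f,\tag{2.2}$$

$$\partial_tP_tf=P_t\Delta f-\nabla V\cdot P_t\nabla f=\operatorname{div}_\pi(P_t\nabla f)+t\,\langle\nabla^2V,P_t\nabla^2f\rangle.\tag{2.3}$$

Let $\gamma_t$ be the density of $\mathcal N(0,2tI_d)$. By Taylor's theorem, $\sqrt{\pi(x)/\pi(y)}\,P_t(x,y)\le\gamma_t(y-x)\,e^{|y-x|^2/4}$. Young's convolution inequality then yields

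$$\|P_t\|_{L^2(\pi)\to L^2(\pi)}\le(1-t)^{-d/2}\le2\qquad\text{for }t\le1/(2d).\tag{2.4}$$

## 3 The modified target

We construct a bounded reweighting of $\pi$ that LMC almost preserves.

**Proposition 3.1 (Modified target).** For small $h$, there are a probability measure $\pi_h=e^{-W}\pi$ and a vector field $\Phi$, with $W,\Phi\in C^2$, such that $r:=\operatorname{div}_{\pi_h}\Phi$ and $\ell:=\log(\pi_hP_h/\pi_h)$ satisfy, everywhere,

$$|W|\le\Lambda^Ch,\qquad|\nabla W|\le\Lambda^Ch^{1/2},\qquad|\nabla^2W|\le\Lambda^Ch^{-1/2},\tag{3.1}$$

$$|\Phi|\le\Lambda^Ch^3,\qquad|r|\le\Lambda^Ch^{5/2},\qquad|\nabla r|\le\Lambda^Ch^2,\tag{3.2}$$

$$\ell\le r+\Lambda^Ch^5+10^{-4}\,h\,\bigl(|\nabla V|-10\sqrt\Lambda\bigr)_+^2.\tag{3.3}$$

### 3.1 Kernel estimates and fluxes

Within this section we use the coordinate $y=x/\sqrt h$. Put

$$U(y):=V(\sqrt h\,y),\qquad b:=\nabla U,\qquad H:=\nabla^2U,$$

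so that $\|H\|_{\rm op}\le h$. The symbols $\pi$ and $P_t$ now refer to $U$, and one LMC step is $P:=P_1$. Let $A_t$ be the adjoint of $P_t$ with respect to $\pi$, let $A:=A_1$, and let $Q_s$ be convolution with $\gamma_s$.

We write $\phi=O_*(h^k)$ if

$$|\phi(y)|\le\Lambda^Ch^k\exp\Bigl(\frac{C\,|b(y)|^2}{h\Lambda}\Bigr)\qquad\text{for all }y.$$

Thus $b=O_*(h^{1/2})$ and $H=O_*(h)$, and orders add under multiplication. Translation by $z$ preserves such a bound up to a factor $e^{Ch|z|^2/\Lambda}$. This factor has bounded $L^2(\gamma_s)$ norm when $s\le2/h$. Hence, for each fixed $j$,

$$\phi=O_*(h^k)\quad\Longrightarrow\quad\nabla^jQ_s\phi=s^{-j/2}\,O_*(h^k),\qquad0<s\le2/h.\tag{3.4}$$

**Lemma 3.1.** If $\phi=O_*(h^k)$, then uniformly in $0<t\le1$,

$$\begin{aligned}\nabla^j(A_t-Q_t)\phi&=t^{-j/2}\,O_*(h^{k+1/2}),&&j=0,1,2,\\ \nabla^j(A_t-P_t)\phi&=t^{-j/2}\,O_*(h^{k+1}),&&j=0,1.\end{aligned}$$

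*Proof.* With $z=x-y$, the values $A_t\phi(y)$ and $P_t\phi(y)$ are the integrals of $\phi(x)$ against $\gamma_t(z)e^{\Gamma}$ and $\gamma_t(z)e^{\Gamma_0}$, where

$$\Gamma=U(y)-U(x)+\tfrac12z\cdot b(x)-\tfrac t4|b(x)|^2,\qquad\Gamma_0=-\tfrac12z\cdot b(y)-\tfrac t4|b(y)|^2.$$

At fixed $x$, we have $\nabla_y\Gamma=b(y)-\frac12b(x)$ and $\nabla_y^2\Gamma=H(y)$. Writing $b=b(y)$, Taylor's theorem gives

$$|\Gamma|\le C(|z||b|+|b|^2+h|z|^2),\qquad|\Gamma-\Gamma_0|\le Ch(|z|^2+|b|^2),\tag{3.5}$$

and $|\nabla_y(\Gamma-\Gamma_0)|\le Ch(|z|+|b|)$.

Differentiate under the integral and apply these bounds to $e^\Gamma-1$ and $e^\Gamma-e^{\Gamma_0}$. Each derivative of $\gamma_t$ costs $t^{-1/2}$, up to a power of $d$. The exponential factors are absorbed by $O_*$, since $|z||b|\le h\Lambda|z|^2+|b|^2/(h\Lambda)$ and $\int e^{Ch\Lambda|z|^2}\gamma_t\le2$. □

We say that a function $\sigma$ *has flux* $u$ if $A\sigma-\sigma=\operatorname{div}_\pi u$, that is,

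$$\int\sigma\,(Pf-f)\,\mathrm d\pi=-\int u\cdot\nabla f\,\mathrm d\pi\qquad\text{for all }f\in C_c^\infty.$$

All our functions and fluxes are $O_*(1)$. The identity therefore extends by approximation to test functions of the form $Pf$, which are $C^1$ and have Gaussian decay. We use three rules.

**(F1)** By the first form of (2.3), $\sigma$ has flux $\nabla\bar A\sigma+\mathcal J\sigma$, where $\bar A:=\int_0^1A_t\,\mathrm dt$ and

$$\mathcal J\sigma(y):=\int_0^1\!\!\int\sigma(y+z)\,\bigl(b(y+z)-b(y)\bigr)\,e^\Gamma\gamma_t(z)\,\mathrm dz\,\mathrm dt.$$

If $\sigma=O_*(h^k)$, then $\mathcal J\sigma=O_*(h^{k+1})$, and dropping $e^\Gamma$ changes $\mathcal J\sigma$ by $O_*(h^{k+3/2})$.

**(F2)** By the second form of (2.3), the constant $1$ has flux $u_0:=\int_0^1t\operatorname{div}_\pi(A_tH)\,\mathrm dt$.

**(F3)** By (2.2), if $\sigma$ has flux $u$, then $A\sigma$ has flux $A((I-H)u)$.

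Set $\bar Q:=\int_0^1Q_t\,\mathrm dt$ and $\hat Q:=\int_0^1tQ_t\,\mathrm dt$, so that $\Delta\bar Q=Q_1-1$ and $\Delta\hat Q=Q_1-\bar Q$. With $m:=\lceil1/h\rceil$, define

$$\mathcal I:=Q_m-\Delta\sum_{j=0}^{m-1}Q_j=Q_1-\Delta+\sum_{j=1}^{m-1}\int_0^1(1-t)\,\Delta^2Q_{j+t}\,\mathrm dt.\tag{3.6}$$

This is an approximate inverse of $\bar Q$. Indeed,

$$\bar Q\mathcal I-1=\int_0^1(1-t)\,\Delta Q_{m+t}\,\mathrm dt,\tag{3.7}$$

and by (3.4) this operator and its gradient gain at least a factor $h$.

Call a signed or vector-valued measure $\nu$ *short* if $\int(1+|z|)\,e^{C'h|z|^2/\Lambda}\,|\nu|(\mathrm dz)\le\Lambda^C$ for each of the finitely many constants $C'$ arising below. For $\nu=\Delta^2\gamma_s$ with $1\le s\le2/h$, the integral is at most $\Lambda^Cs^{-3/2}$. Hence (3.6) shows that $\mathcal I\hat Q$ and $\mathcal IQ_1$ are convolutions with even short measures.

### 3.2 A parity calculation

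For vector-valued distributions, write $u\equiv u'$ if

$$u-u'=\operatorname{div}M+O_*(h^{5/2})\qquad\text{for some matrix field }M=O_*(h^2).$$

Note that $\operatorname{div}_\pi M\equiv0$ whenever $M=O_*(h^2)$. For a vector field $\Psi$,

$$\Psi(\cdot+z)-\Psi=\operatorname{div}\int_0^1\Psi(\cdot+sz)\otimes z\,\mathrm ds.\tag{3.8}$$

So, in a product of two $O_*(h)$ factors, convolution with a short measure can be moved from one factor to the other modulo $\equiv$, provided that the measure is reflected. Reflection changes the sign of an odd measure. Consequently,

$$\Delta U\,(\nu*\Delta U)\equiv0\qquad\text{for every odd, short, vector-valued }\nu.\tag{3.9}$$

This cancellation takes the place of higher derivatives of $V$.

**Lemma 3.2 (First corrector).** Let $w_0:=-\mathcal I\hat Q\Delta U$ and $w:=w_0+\frac14|b|^2$, so that $w=O_*(h)$. Then $1+w$ has a flux $u=O_*(h^{3/2})$, and $u\equiv\nabla\zeta$ for some $\zeta=O_*(h^{3/2})$.

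*Proof.* Take $u=u_0+\nabla\bar Aw+\mathcal Jw$. By Lemma 3.1, $u_0=\nabla\hat Q\Delta U+O_*(h^{3/2})$. Lemma 3.1, (3.7) and $\nabla|b|^2=O_*(h^{3/2})$ give

$$\bar Aw=-\hat Q\Delta U+\tfrac14|b|^2+O_*(h^{3/2}),\qquad\nabla\bar Aw=-\nabla\hat Q\Delta U+O_*(h^{3/2}).\tag{3.10}$$

Since $\mathcal Jw=O_*(h^2)$, we obtain $u=O_*(h^{3/2})$.

For the second assertion, put $\omega_t:=Q_tU-U=\int_0^tQ_s\Delta U\,\mathrm ds=O_*(h)$. Its gradient is

$$\nabla\omega_t=Q_tb-b=\nu_t*\Delta U,\qquad\nu_t:=\int_0^t\nabla\gamma_s\,\mathrm ds,$$

and $\nu_t$ is odd and short. Drop $e^\Gamma$ from $\mathcal Jw$ and translate the integrand by $-z$, using (3.8). This gives

$$\mathcal Jw\equiv-\int_0^1w\,\nabla\omega_t\,\mathrm dt.$$

Moving the even convolution $\mathcal I\hat Q$ onto the other factor and applying (3.9) shows that $w_0\nabla\omega_t\equiv0$. Also, $|b|^2\nabla\omega_t=\operatorname{div}(|b|^2\omega_tI)+O_*(h^{5/2})\equiv0$. Thus $\mathcal Jw\equiv0$.

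To treat $u_0$, let $a:=P_tb$. Since $Q_tb$ is $h$-Lipschitz, $a=b+\nabla\omega_t+O_*(h^{3/2})$. The chain rule and Lemma 3.1 give $\partial_ia_j=(A_tH)_{ij}+O_*(h^2)$. In distributions,

$$\sum_j(\partial_j-b_j)\,\partial_ia_j=\partial_i(\operatorname{div}a-b\cdot a)+(Ha)_i.$$

Here $Ha=\frac12\nabla|b|^2+H\nabla\omega_t+O_*(h^{5/2})$. The matrix $H-\Delta U\,I$ is divergence-free, so (3.9) gives

$$H\nabla\omega_t=\operatorname{div}\bigl(\omega_t\,(H-\Delta U\,I)\bigr)+\Delta U\,\nabla\omega_t\equiv0.$$

It follows that $u_0\equiv\nabla\zeta_0$, where

$$\zeta_0:=\int_0^1t\,\bigl(\operatorname{div}a-b\cdot a+\tfrac12|b|^2\bigr)\,\mathrm dt=\hat Q\Delta U-\tfrac14|b|^2+O_*(h^{3/2}).$$

By (3.10), $\zeta:=\zeta_0+\bar Aw$ has the required size. □

### 3.3 Removing gradients and divergences

**Lemma 3.3.** Suppose that $\sigma=1+O_*(h)$ has a flux $u=O_*(h^{3/2})$ of the form $\nabla\zeta+\operatorname{div}M+O_*(h^{5/2})$, where $M=O_*(h^2)$ and $\zeta=O_*(h^k)$ with $k\in\{3/2,2\}$. Then $\sigma':=A\sigma-\mathcal IQ_1\zeta=1+O_*(h)$ has a flux

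$$\nabla\zeta'+\operatorname{div}Q_1M+O_*(h^{5/2}),\qquad\text{where }\zeta',\nabla\zeta'=O_*(h^{k+1/2}).$$

*Proof.* By (F3) and Lemma 3.1, $A\sigma=1+O_*(h)$ has flux $Pu+O_*(h^{5/2})$. Since $Pu(y)=(Q_1u)(y-b(y))$, the chain rule and (3.4) give

$$Pu=\nabla P\zeta+\operatorname{div}Q_1M+O_*(h^{5/2}).$$

By (F1), $\mathcal IQ_1\zeta$ has flux $\nabla\bar A\mathcal IQ_1\zeta+O_*(h^{5/2})$. We may therefore take

$$\zeta'=(P-Q_1)\zeta-(\bar A-\bar Q)\,\mathcal IQ_1\zeta-(\bar Q\mathcal I-1)\,Q_1\zeta.$$

Lemma 3.1 and (3.7) bound each term and its gradient. □

**Lemma 3.4.** There is a $C^2$ function $\sigma$ with a flux $u$ such that

$$\sigma-1,\ \nabla\sigma=O_*(h),\qquad\nabla^2\sigma=O_*(h^{1/2}),\qquad u,\ \nabla u,\ \nabla^2u=O_*(h^{5/2}).$$

*Proof.* Apply Lemma 3.3 with $k=3/2$ to the function of Lemma 3.2, obtaining $\sigma'$ and $\zeta'$. Define

$$Y:=\int_1^m\operatorname{div}Q_sM\,\mathrm ds,\qquad\Omega_{ij}:=\partial_jY_i-\partial_iY_j.$$

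By (3.4) and $\log m\le2\Lambda$, both $\nabla Y$ and $\nabla^2Y$ are $O_*(h^2)$. Moreover,

$$\operatorname{div}Q_1M=\operatorname{div}Q_mM-\Delta Y=-\nabla\operatorname{div}Y-\operatorname{div}_\pi\Omega+O_*(h^{5/2}).$$

As $\Omega$ is antisymmetric, $\operatorname{div}_\pi\operatorname{div}_\pi\Omega=0$, so the term $\operatorname{div}_\pi\Omega$ can be deleted from a flux. Thus $\sigma'$ has flux $\nabla(\zeta'-\operatorname{div}Y)+O_*(h^{5/2})$, which is $O_*(h^2)$.

Apply Lemma 3.3 again, with $k=2$ and $M=0$. This produces $\sigma''=1+O_*(h)$ with flux $O_*(h^{5/2})$. Finally, take $\sigma:=A\sigma''$. The derivative bounds follow from (F3), (3.4), Lemma 3.1 and $P1=1$. □

### 3.4 Cutting off large gradients

*Proof of Proposition 3.1.* Put $B:=10\sqrt{h\Lambda}$. Choose a $C^2$ function $\chi$ with values in $[0,1]$, equal to $1$ on $\{|b|\le3B\}$ and to $0$ on $\{|b|\ge4B\}$, such that $|\nabla\chi|+|\nabla^2\chi|\le\Lambda^Ch^{1/2}$. It can be obtained by averaging a smooth function of $|b|/B$ over unit balls.

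With $\sigma,u$ from Lemma 3.4, set

$$\tilde\sigma:=1+\chi\,(\sigma-1),\qquad\pi_h\propto\tilde\sigma\pi,\qquad\Phi:=\chi u/\tilde\sigma.$$

The exponential weight in $O_*$ is bounded on the support of $\chi$. Hence $\tilde\sigma-1$ and $\nabla\tilde\sigma$ are bounded by $\Lambda^Ch$, and $\nabla^2\tilde\sigma$ by $\Lambda^Ch^{1/2}$. Likewise, $\Phi$, $r=\operatorname{div}_\pi(\chi u)/\tilde\sigma$ and $\nabla r$ are bounded by $\Lambda^Ch^{5/2}$.

It remains to bound $\ell=\log(A\tilde\sigma/\tilde\sigma)$. Under $e^{\Gamma_0}\gamma_1$, the variable $z$ has law $\mathcal N(-b,2I_d)$. Therefore (3.5) gives, for $t=1$,

$$A1\le\int e^{\Gamma+h(1+|z|^2)}\,\gamma_1(z)\,\mathrm dz\le e^{Ch(d+|b|^2)}.\tag{3.11}$$

We also have

$$A\tilde\sigma-\tilde\sigma=\tilde\sigma r+(1-\chi)(A1-1)+E,\qquad E:=A(\chi(\sigma-1))-\chi A(\sigma-1)-\nabla\chi\cdot u.$$

There are three regions. In the first two we use $\ell\le(A\tilde\sigma-\tilde\sigma)/\tilde\sigma$.

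- If $|b(y)|\le2B$, then $\chi(y+z)\ne1$ forces $|z|\ge h^{-1/2}$, so $1-\chi(y+z)\le h^4|z|^8$. Hence $|E|\le\Lambda^Ch^5$ and $\ell\le r+\Lambda^Ch^5$.
- If $2B<|b(y)|\le4B$, the Lipschitz bound on $\chi$ gives $|E|\le\Lambda^Ch^{3/2}\le h$. By (3.11), $\ell\le r+Ch(d+|b|^2)$.
- If $|b(y)|>4B$, then $\tilde\sigma(y)=1$, $r(y)=0$ and $\tilde\sigma(y+z)\le1+\Lambda^Ch^{3/2}|z|\le e^{h(1+|z|^2)}$. The same bound on $\ell$ follows from (3.11).

When $|b|>2B$, we have $hd\le|b|^2/\log(1/h)$. So $Ch(d+|b|^2)\le10^{-4}(|b|-B)^2$ for small $h$. Returning to the original coordinates, and multiplying $\Phi$ by $\sqrt h$, gives (3.1)–(3.3). □

## 4 The descent inequality

We return to the original coordinates and write $P=P_h$. Let $\tilde A$ be the adjoint of $P$ with respect to $\pi_h$. It maps the density of an iterate, relative to $\pi_h$, to that of the next iterate. Norms are now taken in $L^2(\pi_h)$. Since $1/2\le e^{-W}\le2$, Lemma 2.1 and (2.4) remain valid after multiplying their right-hand sides by $4$.

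**Proposition 4.1 (Descent with a fifth-order error).** Let $h$ be small, let $1<p\le2$, and let $\rho\in L^p(\pi_h)$ be nonnegative and nonzero. Then $\phi:=(\tilde A\rho)^{p/2}$ satisfies

$$\bigl(1-(p-1)\Lambda^Ch^5\bigr)\,\|\phi\|^2+\frac{(p-1)h}4\,\|\nabla\phi\|^2\le\|\rho^{p/2}\|^2.\tag{4.1}$$

*Proof.* First let $\rho$ be bounded with compact support. Write $\rho_+:=\tilde A\rho$ and $s:=\nabla\log\rho_+$. Then $\phi^2\pi_h$ has Gaussian decay and $s$ has at most linear growth, which justifies the integrations below.

Fix $y$, and put $y':=y+hs(y)$. Define

$$m_y(\mathrm dx):=\frac{\pi_h(x)P(x,y)}{\pi_h(y)}\,\mathrm dx,\qquad\Psi(x):=\log\frac{P(x,y')}{P(x,y)}+\log\frac{\pi_h(y)}{\pi_h(y')}-\ell(y').$$

Both $\omega:=\rho\,m_y/\rho_+(y)$ and $e^\Psi m_y$ are probability measures. Using $e^x\ge1+x$ and $\mathsf{KL}(\omega\,\|\,e^\Psi m_y)\ge0$, we obtain

$$\frac{\tilde A(\rho^p)(y)}{\phi(y)^2}=\int\Bigl(\frac{\rho}{\rho_+(y)}\Bigr)^{p-1}\mathrm d\omega\ge1+(p-1)\int\Psi\,\mathrm d\omega.\tag{4.2}$$

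Since $P$ is Gaussian, the first term of $\Psi$ has mean $hs\cdot\nabla\log(\rho_+\pi_h)-h|s|^2/4$ under $\omega$. By (3.1), $\|\nabla^2\log\pi_h\|_{\rm op}\le1/(2h)$, so the second term is at least $-hs\cdot\nabla\log\pi_h-h|s|^2/4$. Thus

$$\int\Psi\,\mathrm d\omega\ge\frac h2\,|s|^2-\ell(y').$$

By (3.2) and (3.3), with the right-hand side evaluated at $y$,

$$\ell(y')\le r+\Lambda^Ch^3|s|+\Lambda^Ch^5+h^3|s|^2+2\cdot10^{-4}\,h\,|\nabla V|^2\,\mathbf 1_{\{|\nabla V|^2\ge100\Lambda\}}.$$

Put $F:=\|\phi s\|^2\ge\|\nabla\phi\|^2$. Integration by parts gives $\int\phi^2r\,\mathrm d\pi_h\le\Lambda^Ch^3\|\phi\|\sqrt F$. Lemma 2.1 with $\lambda=\Lambda$ handles the last term, because $e^{-10\Lambda}\le h^{10}$. By Young's inequality,

$$\int\phi(y)^2\,\ell(y')\,\pi_h(\mathrm dy)\le\frac h4\,F+\Lambda^Ch^5\|\phi\|^2.$$

Multiply (4.2) by $\phi^2$ and integrate. Since $\tilde A$ preserves integrals, this proves (4.1).

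For general $\rho$, use increasing bounded truncations with compact support. The corresponding $\rho_+$ and $\nabla\rho_+$ converge pointwise, and Fatou's lemma applies. □

## 5 The cool-down

Reducing the step size changes the modified target. The next lemma shows that the cost of this change is essentially its $L^2$ size, divided by the duration of the new phase.

**Lemma 5.1 (Changing the step size).** Let $h$ be small, let $h^{-1}\le n\le h^{-2}$, and set $T:=nh$. Let $1<p\le2$, and let $\rho\ge0$ be nonzero with $\psi:=\rho^{p/2}\in H^1(\pi)$. For any $g\in H^1(\pi)$, define

$$\eta:=\|\nabla g\|^2+\frac{\|\psi-g\|^2}T+\frac{\|\nabla\psi\|^2}n+h^{4/3}\bigl(\|\psi\|^2+\|g\|^2\bigr).$$

Then $\bar\rho:=n^{-1}\sum_{k=1}^n\tilde A^k\rho$ satisfies

$$\|\bar\rho^{\,p/2}\|\le C\|\psi\|\qquad\text{and}\qquad\|\nabla\bar\rho^{\,p/2}\|^2\le\frac{C\eta}{p-1}.$$

*Proof.* Write $\rho_k:=\tilde A^k\rho$. By (4.1), $\|\rho_k^{p/2}\|\le C\|\psi\|$ for $k\le n$. Both $\rho\mapsto\|\rho^{p/2}\|^2$ and

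$$\rho\mapsto\|\nabla\rho^{p/2}\|^2=\frac{p^2}4\int\frac{|\nabla\rho|^2}{\rho^{2-p}}\,\mathrm d\pi_h$$

are convex. After summing (4.1), it therefore suffices to prove

$$\|\psi\|^2-\|\rho_n^{p/2}\|^2\le CT\eta.\tag{5.1}$$

*A linear comparison.* Put $\kappa:=\min\{1,e^{-\ell}\}$. Since $\tilde A1=e^\ell$, the kernel $\kappa\tilde A$ has mass at most one. Define

$$\phi_0=\psi_0=\psi,\qquad\phi_{k+1}:=\tilde A\psi_k,\qquad\psi_{k+1}:=\kappa\,\phi_{k+1}.$$

Jensen's inequality for $x\mapsto x^{p/2}$ gives $\psi_k\le\rho_k^{p/2}$ by induction. So the left-hand side of (5.1) is at most $D:=\|\psi\|^2-\|\psi_n\|^2$. Applying (4.1) with exponent $2$ to each $\psi_k$ gives $\|\phi_k\|\le C\|\psi\|$ and

$$S:=h\sum_{k=0}^n\|\nabla\phi_k\|^2\le4D+CT\eta.\tag{5.2}$$

*A test function.* There is $f\in C_c^\infty$ with $\|f\|\le C(\|g\|+\|\psi\|)$ and

$$\|f-g\|^2+\|\nabla f\|^2+\|\nabla^2f\|^2\le C\eta.\tag{5.3}$$

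To construct it, we may work in $L^2(\pi)$ and assume that $V$ is smooth, because mollifying $V$ keeps (1.1) and changes these norms by bounded factors. Let $\mathcal L=\Delta-\nabla V\cdot\nabla$ and $f_0=(1-\mathcal L)^{-1}g$. The spectral theorem gives $\|f_0\|\le\|g\|$, and it bounds $\|\nabla f_0\|$ and $\|\mathcal Lf_0\|=\|f_0-g\|$ by $\|\nabla g\|$.

The space $C_c^\infty$ is a core for $\mathcal L$, and on it the integrated Bochner formula gives $\|\nabla^2f\|^2\le\|\mathcal Lf\|^2+\|\nabla f\|^2$ [BGL14]. Approximating $f_0$ in the graph norm proves (5.3).

*Two bilinear bounds.* Let $\phi\in H^1(\pi)$. In $\langle\phi,Pf-f\rangle$, split $\pi_h=\pi+(e^{-W}-1)\pi$. For the first part, use the second form of (2.3) and integrate by parts. For the other part, use the first form of (2.3) and (3.1). Together with (2.4), this gives

$$|\langle\phi,Pf-f\rangle|\le Ch\,\|\nabla\phi\|\|\nabla f\|+\Lambda^Ch^2\bigl(\|\phi\|\|\nabla^2f\|+\|\phi\nabla V\|\|\nabla f\|\bigr).$$

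By Lemma 2.1 and (5.3),

$$|\langle\phi_k,Pf-f\rangle|\le Ch\sqrt\eta\,\bigl(\|\nabla\phi_k\|+\sqrt\eta\bigr).\tag{5.4}$$

Next, $1-\kappa\le\ell_+$. So (3.2), (3.3) and Lemma 2.1 give

$$\int(1-\kappa)\,\phi^2\,\mathrm d\pi_h\le Ch\|\nabla\phi\|^2+\Lambda^Ch^{5/2}\|\phi\|^2\le Ch\bigl(\|\nabla\phi\|^2+h^{4/3}\|\phi\|^2\bigr).$$

Apply this to $\phi_k$, $f$ and $Pf$, using (2.2) and (2.4) for the last of these. By Cauchy–Schwarz, $|\langle f,(1-\kappa)\phi_k\rangle|$ and $|\langle Pf,(1-\kappa)\phi_k\rangle|$ are also bounded by the right-hand side of (5.4).

*Summation.* Telescoping yields

$$\langle f,\psi-\psi_n\rangle=\sum_{k=0}^{n-1}\langle f-Pf,\phi_k\rangle+\sum_{k=1}^{n-1}\langle Pf,(1-\kappa)\phi_k\rangle+\langle f,(1-\kappa)\phi_n\rangle\le C\sqrt{T\eta S}+CT\eta.$$

Since $\|\psi_n-f\|^2\ge0$ and $T\ge1$,

$$D\le\|\psi-f\|^2+2\langle f,\psi-\psi_n\rangle\le C\sqrt{T\eta S}+CT\eta.$$

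Combining this with (5.2) gives $S\le CT\eta$, and then $D\le CT\eta$. This proves (5.1). □

*Proof of Theorem 1.1.* All three step sizes are small. Set

$$K:=K_0+(d\log n)^{C_1},\qquad p:=1+1/K,$$

with $C_1$ large enough that $K$ dominates the square of every factor $\Lambda^C$ above. By Jensen's inequality, $\int(\mu_0/\pi)^p\,\mathrm d\pi\le e^{K_0/K}\le e$.

Let $g_j$ be the $p/2$-th power of the density after phase $j$, relative to the modified target of that phase. Because $N_j$ is uniform and independent of the past, this density is the average of $n$ successive densities.

In the first phase, $nh^5=1$. Summing (4.1) and using convexity gives

$$\|g_1\|\le C,\qquad\|\nabla g_1\|^2\le\frac{CK}{nh}=CKn^{-4/5}.$$

Consider the passage from phase $j\in\{1,2\}$, with step $h$, to the next phase, with step $h'$. Let $W$ and $W'$ be the corresponding corrections. We apply Lemma 5.1 with step $h'$, with $g=g_j$, and with $\psi=g_j\,e^{p(W'-W)/2}$. By (3.1),

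$$\|\psi-g_j\|^2\le CKh^2,\qquad\|\nabla\psi\|^2\le C\|\nabla g_j\|^2+CKh.$$

In both passages, $h^2/(nh')\le n^{-4/5}$ and $(h')^{4/3}\le n^{-4/5}$. Hence $\eta\le C\|\nabla g_j\|^2+CKn^{-4/5}$. After the two applications,

$$\|g_3\|\le C,\qquad\|\nabla g_3\|^2\le CK^3n^{-4/5}.$$

Now put $\rho:=\hat\mu/\pi$ and $s:=\nabla\log\rho$. The last correction satisfies $|\nabla W|^2\le K/n$, so

$$\int\rho^p\,|s|^2\,\mathrm d\pi\le CK^3n^{-4/5}.$$

Since $K\ge\log n$, we have $\rho\le e^6\rho^p$ outside the set $E:=\{\rho<n^{-6}\}$. This bounds the contribution of $E^c$ to the Fisher information.

The last step has size $1/n$, so $\nabla\log\hat\mu(X_N)=-\sqrt{n/2}\;\mathbb E[Z_N\mid X_N]$. In particular, $\mathbb E_{\hat\mu}|\nabla\log\hat\mu|^4\le Cd^2n^2$. Using $\hat\mu(E)\le n^{-6}$, Cauchy–Schwarz and Lemma 2.1,

$$\int_E|s|^2\,\mathrm d\hat\mu\le2\int_E|\nabla\log\hat\mu|^2\,\mathrm d\hat\mu+2n^{-6}\int|\nabla V|^2\,\mathrm d\pi\le\frac{Cd}{n^2}.$$

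Adding the two contributions proves (1.4). □

## 6 A ratchet obstruction

In an asymmetric periodic potential, LMC can have a net drift although the diffusion has none. The main point is that varying the step sizes cannot cancel this drift.

### 6.1 A periodic drift calculation

For a small $a>0$, let

$$v(x):=a\,\bigl(\sin x+\tfrac12\sin2x\bigr).$$

Write $\operatorname{av}$ for the mean over a period, and let $\varpi\propto e^{-v}$ be the Gibbs law on $\mathbb R/2\pi\mathbb Z$. In this section, $P_h$ is the LMC kernel for $v$, $\mathcal L:=\partial^2-v'\partial$, and $S_t:=e^{t\mathcal L}$.

Define $f$ by $f(0)=0$ and $f'=e^v/\operatorname{av}(e^v)$. Then $\mathcal Lf=0$, and $f(x)-x$ is periodic.

**Lemma 6.1 (Positive drift).** There are universal $a,h_0\in(0,1/10)$ and $c>0$ such that, for all $h_1,\dots,h_N\in(0,h_0]$,

$$\varpi\bigl(P_{h_1}\cdots P_{h_N}f-f\bigr)\ge c\sum_{k=1}^Nh_k^3.\tag{6.1}$$

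*Proof.* The coefficient of $h^j$ in the Taylor expansion of $P_h\phi(x)$ is $\frac1{j!}(\partial_z^2-v'(x)\partial_z)^j\phi(x+z)|_{z=0}$. This gives $P_hf-f=h^2g_2+h^3g_3+O(h^4)$, where

$$g_2=\frac{f'}2\,(v'''+v'v''),\qquad g_3=\frac{f'}6\,\bigl(v^{(5)}+10v''v'''+2v'v^{(4)}+6v'(v'')^2+(v')^2v'''\bigr).$$

Put $\vartheta:=1/(\operatorname{av}(e^v)\operatorname{av}(e^{-v}))$. Integration by parts yields

$$\varpi(g_2)=0,\qquad\varpi(g_3)=\tfrac23\,\vartheta\operatorname{av}\bigl(v'(v'')^2\bigr)=\tfrac12\,\vartheta a^3.\tag{6.2}$$

For smooth periodic $\phi$, the same expansion gives $P_h\phi-S_h\phi=h^2\mathcal E\phi+O(h^3)$, where

$$\mathcal E\phi:=v''\phi''+\tfrac12\Theta'\phi',\qquad\Theta:=v''-\tfrac12(v')^2.$$

Integrating by parts, $\varpi(\mathcal E\phi)=\frac12\varpi(\Theta\,\mathcal L\phi)$. On the circle, each derivative of $S_t\phi$ is $O(e^{-ct})$. The constants in these estimates depend on only finitely many derivatives of $\phi$.

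*Reduction to a kernel bound.* Let $(Y_k)$ be the chain on the circle started from $\varpi$, and put $t_k:=h_1+\dots+h_k$. We have the telescoping identity

$$\mathbb E\phi(Y_{k-1})-\varpi(\phi)=\sum_{j<k}\mathbb E\bigl[(P_{h_j}-S_{h_j})\,S_{t_{k-1}-t_j}\phi\,(Y_{j-1})\bigr].$$

It shows first that $\mathbb E\phi(Y_{k-1})=\varpi(\phi)+O(h_0)$. Substituting this estimate into its right-hand side gives

$$\mathbb Eg_2(Y_{k-1})=\sum_{j<k}h_j^2\,\bigl[\mathsf k(t_{k-1}-t_j)+O(h_0e^{-c(t_{k-1}-t_j)})\bigr],\qquad\mathsf k(t):=\varpi(\mathcal ES_tg_2).$$

The left-hand side of (6.1) equals $\sum_k\mathbb E(P_{h_k}f-f)(Y_{k-1})$. In the resulting double sum, use $2h_j^2h_k^2\le h_j^3h_k+h_jh_k^3$. The inner sums are then Riemann sums of mesh at most $h_0$, and $\mathsf k,\mathsf k'$ decay exponentially. The left-hand side of (6.1) is therefore at least

$$\Bigl(\varpi(g_3)-\int_0^\infty|\mathsf k(t)|\,\mathrm dt-Ch_0\Bigr)\sum_kh_k^3.\tag{6.3}$$

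*Computation of the kernel.* We have $S_tg_2=\frac12f'q_t$, where

$$\partial_tq=q''+(v'q)',\qquad q_0=v'''+v'v''.$$

Thus $\mathsf k=\vartheta D'/4$ with $D(t):=\operatorname{av}(\Theta q_t)$. Write $v'=au$, where $u=\cos x+\cos2x$, and expand $q=aq^{(1)}+a^2q^{(2)}+\tilde q$. Here

$$q_t^{(1)}=-e^{-t}\cos x-4e^{-4t}\cos2x,$$

and $q^{(2)}$ solves the heat equation with source $(uq^{(1)})'$ and initial value $uu'$. Its coefficients of $\sin x$ and $\sin2x$ are

$$s_1=\bigl(\tfrac16+\tfrac t2\bigr)e^{-t}-\tfrac23e^{-4t},\qquad s_2=\tfrac13e^{-t}-\tfrac56e^{-4t}.$$

The remainder $\tilde q$ starts from zero, has mean zero, and solves the equation for $q$ with source $a^3(uq^{(2)})'$. For small $a$, the $L^2$ energy estimate and the Poincaré inequality give $\|\tilde q_t\|\le Ca^3e^{-t/2}$.

The coefficient of $a^2$ in $D$ is $\operatorname{av}(u'q^{(1)})=0$. The coefficient of $a^3$ is

$$\operatorname{av}\bigl(u'q^{(2)}-\tfrac12u^2q^{(1)}\bigr)=-\tfrac12s_1-s_2+\tfrac14e^{-t}+\tfrac12e^{-4t}=\tfrac53e^{-4t}-\bigl(\tfrac16+\tfrac t4\bigr)e^{-t}.$$

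Since $D'=\operatorname{av}(q\,\mathcal L\Theta)$ and $\mathcal L\Theta=O(a)$, it follows that

$$D'(t)=a^3\Bigl[-\tfrac{20}3e^{-4t}+\bigl(\tfrac t4-\tfrac1{12}\bigr)e^{-t}\Bigr]+O(a^4e^{-t/2}).$$

The function $(\frac t4-\frac1{12})e^{-t}$ has integral $\frac16$, and its negative part has integral at most $\frac1{72}$. Hence

$$\int_0^\infty|\mathsf k|\le\frac{\vartheta a^3}4\Bigl(\frac53+\frac16+\frac1{36}+O(a)\Bigr)=\vartheta a^3\Bigl(\frac{67}{144}+O(a)\Bigr).$$

As $67/144<1/2$, (6.2) and (6.3) prove the lemma once we fix $a$, and then $h_0$, sufficiently small. □

Fix a deterministic sequence of steps at most $h_0$. For $0\le k\le N$, define

$$F_k:=P_{h_{k+1}}\cdots P_{h_N}f,\qquad J_k:=\varpi(F_k-f),\qquad G_k:=F_k-J_k.$$

Lemma 6.1, applied to the steps after time $k$, gives $J_k\ge c\sum_{j>k}h_j^3$.

**Lemma 6.2.** For all $k$ and $x$, we have $|G_k(x)-x|\le C$ and $0\le G_k'(x)\le C$.

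*Proof.* The relation $F_k'=(1-h_{k+1}v'')\,P_{h_{k+1}}F_{k+1}'$ shows that $F_k$ is increasing. Also $F_k(x+2\pi)=F_k(x)+2\pi$. So $F_k(x)-x$ has oscillation at most $2\pi$, which proves the first bound.

If $t_N-t_k\le1$, the same relation gives $F_k'\le e\sup f'$. Otherwise, choose $l$ with $1\le t_l-t_k\le2$, and run the chain on $\mathbb R$ from $Y_k=x$. The first bound gives $\operatorname{Var}F_l(Y_l)\le C$. Since $F_j(Y_j)$ is a martingale, Gaussian integration by parts gives, for $k<j\le l$,

$$\mathbb E[F_l(Y_l)\,Z_j]=\sqrt{2h_j}\;\mathbb EF_j'(Y_j)\ge\sqrt{2h_j}\;e^{-2}F_k'(x).$$

Bessel's inequality now yields $F_k'(x)\le C$. □

### 6.2 A confined target

Given $0<\gamma\le1$ and $R\ge R_0$, where $R_0$ is a large universal constant, set

$$\alpha:=\gamma^2/R^2,\qquad L:=R^2/\gamma,\qquad V_1(x):=v(x)+\tfrac\alpha2x^2.$$

Then $|V_1''|\le1$. Near $x=L$, the confinement moves an iterate toward the origin by order $\gamma h$ per step, while the ratchet moves it away by order $h^3$. The next lemma expresses the resulting limit of order $\gamma^{3/2}$ on the progress per step.

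**Lemma 6.3.** Run LMC for $V_1$ from $\mathcal N(L,\alpha^{-1})$, with $N$ deterministic steps of size at most $h_0$. Then

$$\mathbb Ee^{-\gamma X_N}\le C\exp\bigl(-R^2/2+C\gamma^{5/2}N\bigr).$$

*Proof.* Consider a step of size $h=h_{k+1}$ from $X_k=x$. The function $G_{k+1}$ is increasing and Lipschitz, so the quadratic part of the potential lowers $G_{k+1}(X_{k+1})$ by at most $Ch\alpha x_+\le Ch\gamma+Ch\alpha(x-L)_+$.

Moreover, $P_hG_{k+1}=G_k+J_k-J_{k+1}$. Gaussian concentration for Lipschitz functions therefore gives

$$\mathbb E\bigl[e^{-\gamma G_{k+1}(X_{k+1})}\bigm|X_k=x\bigr]\le e^{-\gamma(J_k-J_{k+1})+C\gamma^2h}\;e^{-\gamma G_k(x)+\theta u},$$

where $\theta:=Ch\alpha\le1$ and $u:=\gamma(x-L)_+$. By convexity, $e^{\theta u}-1\le\theta(e^u-1)$. Hence $e^{-\gamma G_k(x)}(e^{\theta u}-1)\le C\theta e^{-R^2}$. Writing $M_k:=\mathbb Ee^{-\gamma G_k(X_k)}$, we obtain

$$M_{k+1}\le e^{-\gamma(J_k-J_{k+1})+C\gamma^2h_{k+1}}\bigl(M_k+C\alpha h_{k+1}e^{-R^2}\bigr),\qquad M_0\le Ce^{-R^2/2}.$$

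For every $h>0$, we have $(C+1)\gamma h-ch^3\le C'\gamma^{3/2}$. Together with Lemma 6.1, this bounds the product of the prefactors from index $k$ onward:

$$e^{-\gamma J_k+C\gamma^2(t_N-t_k)}\le e^{C'\gamma^{5/2}N-\gamma^2(t_N-t_k)}.$$

Finally, $\sum_k\alpha h_{k+1}e^{-\gamma^2(t_N-t_k)}\le\alpha/\gamma^2\le1$. Iterating the recursion and using $|G_N(x)-x|\le C$ proves the claim. □

*Proof of Theorem 1.2.* Rescale so that $\beta=1/h_0$. Then every step of every schedule is at most $h_0$. Set

$$m:=\min\bigl\{d,\lfloor K_0/(2R_0^2)\rfloor\bigr\}\asymp\min\{d,K_0\},\qquad R^2:=\frac{K_0}{2m},\qquad V(x):=\sum_{i=1}^dV_1(x_i),$$

with $\gamma$ to be chosen below. Let $\mu_0$ be the product law whose first $m$ factors are $\mathcal N(L,\alpha^{-1})$ and whose other factors are those of $\pi$.

Since $v$ has oscillation at most $1$, each factor of $\pi$ is within a factor $e$ of $\mathcal N(0,\alpha^{-1})$. Hence $\mathsf R_2(\mu_0\,\|\,\pi)\le m(R^2+1)\le K_0$. For the same reason, the set $E:=\{\sum_{i\le m}x_i>mL/4\}$ has

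$$\pi(E)\le e^{m-mR^2/32}\le e^{-mR^2/64}.$$

Suppose that $\mathbb EN\le cR^2\gamma^{-5/2}$ with $c$ small. By Markov's inequality, with probability at least $3/4$ the schedule makes the bound in Lemma 6.3 at most $e^{-3R^2/8}$. Given such a schedule, the coordinates are independent, so the conditional probability of $E^c$ is at most

$$e^{mR^2/4}\,e^{-3mR^2/8}\le\tfrac14.$$

Thus $\hat\mu(E)\ge1/2$. Data processing gives

$$\mathsf{KL}(\hat\mu\,\|\,\pi)\ge\frac{mR^2}{128}-\log2\ge\frac{mR^2}{256}.$$

The Gaussian log-Sobolev inequality, the Holley–Stroock perturbation lemma and tensorization [BGL14] give $\mathsf{FI}(\cdot\,\|\,\pi)\ge(2\alpha/e)\,\mathsf{KL}(\cdot\,\|\,\pi)$. Therefore $\mathsf{FI}(\hat\mu\,\|\,\pi)\ge c_1m\gamma^2$ for a universal $c_1>0$.

Choose $\gamma^2:=2\varepsilon^2/(c_1m)$, which is at most $1$ by the assumption on $\varepsilon$. Any schedule reaching accuracy $\varepsilon^2$ must then satisfy

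$$\mathbb EN>cR^2\gamma^{-5/2}\asymp K_0\,m^{1/4}\,\varepsilon^{-5/2}.$$

Undoing the rescaling gives (1.5). □

## 7 Consequences

*Proof of Corollary 1.1.* The lower bound is contained in Theorem 1.2. For the upper bound, put $M:=dK_0\log(\beta/\varepsilon^2)\ge2$ and

$$n:=\bigl\lceil M^{C'}(\beta/\varepsilon^2)^{5/4}\bigr\rceil.$$

Then $\log n\le(C'+3)M$. For a sufficiently large universal $C'$, Theorem 1.1 applies and the right-hand side of (1.4) is at most $\varepsilon^2$. Its schedule uses at most $3n$ steps. □
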